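# Least Squares with Partially Observed Attributes: When Is Efficient Learning Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression when only some attributes of each example are available, at test time as well as at training time. For each set of visible attributes, the learner competes with the best linear predictor on that set. With complete data this takes polynomial time for every distribution, even if the weights are exponentially large. We show when the same is true with partial data. A learner that chooses which training attributes to observe can always succeed in polynomial time. A learner without this choice cannot, unless Learning with Errors has a subexponential algorithm. This holds although polynomially many examples suffice and the missingness is independent of the data. The obstacle disappears once some moment of order above two is comparable to the second. In that case we give a polynomial-time algorithm that tolerates adversarial missingness patterns. Its rate is optimal, up to a logarithm, on a class that contains all Gaussian attribute distributions.

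## 1 Introduction

Consider a clinic that wants to predict the course of a disease from whichever test results a patient's file contains. The files of past patients, from which it must learn, are just as incomplete. Each combination of tests calls for its own predictor, and the next patient's combination may never have been seen before.

Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) showed that additional examples can make up for attributes missing at training time. They also showed that nothing can make up for attributes missing at test time. The natural goal is then to predict as well as the best linear function of the attributes that are present. With complete data this goal is met in polynomial time for every distribution, and the norm $B$ of the best predictor enters only through $\ln B$ (Vovk, 2001; Azoury and Warmuth, 2001). This is why least squares copes with highly correlated attributes. We ask whether that guarantee survives when attributes are missing.

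Statistically, it does. Computationally, the answer depends on who selects the training attributes. If the learner selects them, polynomial time suffices with no assumption on the distribution. If nature selects them, even independently of the data, the problem is as hard as a standard lattice problem. It becomes tractable again under a moment condition of any order $p>2$. Every distribution satisfies this condition with $p=2$, so the threshold is sharp.

### 1.1 Related Work

Learning from a few chosen attributes goes back to Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2010) gave efficient algorithms for linear regression, and Hazan and Koren (2012) improved their rates. Bullins et al. (2016) proved limits for other losses, and Kou et al. (2027) studied halfspaces under random erasures. In these works the test example is fully visible, and the regression bounds are polynomial in $B$.

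Prediction from incomplete test examples was analyzed by Le Morvan et al. (2020) and Ayme et al. (2022). Their estimators fit a separate model to each pattern, and need exponentially many examples when the patterns are spread out. Hazan et al. (2015) share information across patterns under a low-rank assumption, at a cost exponential in a conditioning parameter. These papers allow the pattern to depend on the data, which we do not.

The classical way to share information is to fit a Gaussian by EM (Dempster et al., 1977), for which Balakrishnan et al. (2017) give local guarantees. Bhattacharyya et al. (2025) learn censored Gaussians efficiently when every pair of attributes is often observed. Verchand et al. (2026) find gaps between statistical and computational limits when the missingness depends on the values. Our hardness result needs no such dependence.

Several of our tools are borrowed. The cuts in our active algorithm have the form used for contextual recommendation by Gollapudi et al. (2021). Its analysis uses a scatter matrix of the type of Maronna (1976), in the spirit of outlier removal (Dunagan and Vempala, 2004). Our passive algorithm combines the Gaussian score for linear covariance models (Anderson, 1973), sampled centers of gravity (Bertsimas and Vempala, 2004), and exponential weights with curved surrogate losses (van der Hoeven et al., 2018). The hardness proof passes through sparse secrets, as in Gupte et al. (2022), and uses moment matching under Gaussian smoothing, as in Cai and Low (2011). Heavy-tailed linear forms were used to count nonzero entries by Cormode et al. (2003).

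## 2 Main Results

Examples $(x,y)\in\mathbb R^d\times[-1,1]$ are drawn i.i.d. from an unknown distribution $\mathcal D$, scaled so that $\mathbb E x_i^2\le1$ for all $i$. Let $L(w)=\mathbb E(\langle w,x\rangle-y)^2$. A *pattern* is a set $S\subseteq[d]$ of at most $k$ visible attributes. A predictor is any function $f(S,x_S)$, and $L(f;S)=\mathbb E(f(S,x_S)-y)^2$. Given $B\ge2$, the benchmark is

$$\mathrm{OPT}(S)=\min\{L(w):\ \mathrm{supp}(w)\subseteq S,\ \|w\|_2\le B\}.$$

Patterns are drawn from an arbitrary distribution $\pi$, independently of the examples. The *excess risk* of $f$ is $\mathbb E_{S\sim\pi}[L(f;S)-\mathrm{OPT}(S)]$. Each training example arrives with its own pattern $S\sim\pi$, and there are two scenarios.

- **Passive:** the learner sees $S$, $x_S$ and $y$.
- **Active:** the learner sees $S$ and $y$, and reads any $k$ attributes of its choice. This is the attribute access of Cesa-Bianchi et al. (2010).

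A learner is *efficient* if it reaches expected excess risk $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon,\ln B)$. Time means the expected number of arithmetic operations.

Our algorithms encode the predictors for all patterns in one matrix. Let $n=d+1$, $z=(x,y)$ and $a(w)=(-w,1)$, so that $L(w)=a(w)^\top\mathbb E[zz^\top]a(w)$. For a parameter $\lambda\in(0,1]$, let

$$\mathcal K=\{X\in\mathbb R^{n\times n}\text{ symmetric}:\ \lambda I\preceq X\preceq 2nI\}.$$

This body has dimension at most $n^2$. It lies between the Frobenius balls of radii $1$ and $n^{3/2}$ around $nI$. We write $z_S$ and $X_S$ for the restrictions to $S$ *together with the label*.

For $C\in\mathcal K$, let $w(C,S)$ minimize $a(w)^\top Ca(w)$ over $w$ supported on $S$. Define $f_C(S,x_S)$ to be $\langle w(C,S),x\rangle$ clipped to $[-1,1]$.

### 2.1 Baseline Algorithm

Without a limit on time, a standard method works. Given $m$ examples, set $\lambda=1/(mB^2)$ and take a minimal $(\lambda/m)$-net of $\mathcal K$ in Frobenius norm. Run exponentially weighted averaging over the predictors $f_C$ with $C$ in the net, and output the predictor of a random round.

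**Theorem 1.** *For every $\mathcal D$ and $\pi$, this passive learner has expected excess risk $O(d^2\ln(dBm)/m)$.*

The net is exponentially large. For bounded attributes one could instead estimate $\mathbb E[zz^\top]$ entry by entry, but the errors are then amplified by $B^2$. Neither method is efficient.

### 2.2 Active Learning for Every Distribution

Our first algorithm runs the ellipsoid method over $\mathcal K$. It uses its freedom of choice only to observe the same pattern repeatedly.

> **Algorithm 1.** Parameters: $\epsilon$, $\lambda=\epsilon/(1+B^2)$, and integers $T,T',M$ set in Section A.2.
>
> Start from the ball of radius $n^{3/2}$ around $nI$. For at most $T$ steps, let $C$ be the center of the current ellipsoid.
>
> 1. If $C\notin\mathcal K$, cut with a halfspace through $C$ that contains $\mathcal K$, and go to the next step.
> 2. Otherwise run up to $T'$ tests. A test takes a fresh pattern $S$ and reads the attributes in $S$ of $M$ fresh examples. Let $\hat L$ be the empirical loss of $f_C$. Let $\tilde w$, supported on $S$, minimize the empirical squared loss plus $\lambda(1+\|w\|_2^2)$, and let $\hat V$ be the minimum. The test *fails* if $\hat L>\hat V+\epsilon$.
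> 3. If no test fails, output $f_C$. At the first failure, set $\hat a=a(w(C,S))$ and $\tilde a=a(\tilde w)$, and keep the halfspace $\{X:\langle \hat a\hat a^\top-\tilde a\tilde a^\top,X-C\rangle\ge0\}$.
>
> If all $T$ steps are used, output $0$.

**Theorem 2.** *For every $\mathcal D$, $\pi$ and $\epsilon\in(0,1)$, Algorithm 1 has expected excess risk at most $14\epsilon$. It reads at most $k$ attributes of each of $\tilde O(d^5\epsilon^{-4}\ln B)$ examples, and runs in time $\mathrm{poly}(d,1/\epsilon,\ln B)$.*

Without assumptions, $\mathbb E[zz^\top]$ cannot be estimated to small relative error. The proof shows that the cuts nevertheless all point toward one trimmed version of it.

### 2.3 Passive Learning under a Moment Condition

A passive learner may never see a pattern twice, so it cannot run these tests. We replace the ellipsoid by a log-concave density on $\mathcal K$, and let each example tilt it slightly.

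We consider two conditions on $x$. The labels remain arbitrary.

- $x$ has *$(p,L)$-moments* if $(\mathbb E|\langle w,x\rangle|^p)^{1/p}\le L\,(\mathbb E\langle w,x\rangle^2)^{1/2}$ for all $w$, where $L\ge1$.
- $x$ is *$K$-regular* if $\mathrm{Var}(x^\top Qx)\le K\,\mathrm{tr}\big((Q\,\mathbb E[xx^\top])^2\big)$ for all symmetric $Q$, where $K\ge1$.

Linear maps preserve both conditions, so neither restricts correlations or rank. Every Gaussian is $2$-regular. Affine images of independent variables with bounded kurtosis are $O(1)$-regular.

> **Algorithm 2.** Parameters: $b$, $\lambda=1/(mB^2)$, and $M=\mathrm{poly}(n,m)$. Let $A$ be the universal constant set in Section A.3, and let $h(r)=r^2/(1+r)$.
>
> Set $F_1=0$. For $t=1,\dots,m$:
>
> 1. Draw $X_1,\dots,X_M$ from the density $\mu_t\propto e^{F_t}$ on $\mathcal K$. Let $C_t$ be their average, and predict with $f_{C_t}$.
> 2. Receive $S=S_t$, $x_S$ and $y$. Let $\tilde z=(x+\sqrt\lambda\,\xi,\ y+\xi_0)$, where $\xi_0,\dots,\xi_d$ are fresh random signs.
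> 3. Set $W=((C_t)_S)^{-1/2}$ and $u=W\tilde z_S$. Define $\Delta(X)=WX_SW-I$ and $\psi(X)=\langle uu^\top-I,\Delta(X)\rangle$.
> 4. Set $v^2=\frac1M\sum_i\|\Delta(X_i)\|_F^2$ and $s^2=\frac1M\sum_i\psi(X_i)^2$.
> 5. Set $\eta=Ab^2/(1+v)$ and $\beta=\eta/(1+\eta s/b)$.
> 6. Set $F_{t+1}=F_t+\phi_t$, where $\phi_t(X)=\beta\psi(X)-\frac\eta8h(\|\Delta(X)\|_F)$.

The guarantee does not require the patterns to be random.

**Theorem 3.** *Let an adversary choose each $S_t$, knowing $\mathcal D$ and the past but not the current example. Let*

$$\mathcal R_m=\frac1m\sum_{t=1}^m\mathbb E\big[L(f_{C_t};S_t)-\mathrm{OPT}(S_t)\big].$$

*Algorithm 2 runs in time $\mathrm{poly}(d,m,\ln B)$, and the following hold.*

*(i) Suppose $x$ has $(p,L)$-moments with $p\in(2,4]$, and let $\epsilon\le1/16$. For a suitable $b=(\epsilon/(dL))^{O(1/(p-2))}$,*

$$\mathcal R_m\le O\Big(\epsilon+\frac{d^2\ln(dBm)}{b^2m}\Big).$$

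*(ii) Suppose $x$ is $K$-regular. For a suitable $b=\Theta(K^{-3/2})$,*

$$\mathcal R_m\le O\Big(\frac{K^3d^2\ln(dBm)}{m}\Big).$$

For i.i.d. patterns, $\mathcal R_m$ is the expected excess risk of the predictor of a random round. Part (i) thus gives an efficient passive learner for every fixed $p>2$ and $L\le\mathrm{poly}(d)$. For constant $K$, part (ii) matches the exponential-time baseline.

### 2.4 Lower Bounds and Negative Results

Theorems 2 and 3 leave open the case of a passive learner and an arbitrary distribution. We show that this case is intractable.

In the *Learning with Errors* problem (LWE) of dimension $\ell$, we fix a prime $q\in[\ell^3,2\ell^3]$ and a uniform secret $s\in\mathbb Z_q^\ell$. A sample is $(r,\ \langle r,s\rangle/q+e\bmod1)$, with $r$ uniform in $\mathbb Z_q^\ell$ and $e\sim\mathcal N(0,\ell^{-4})$. The task is to distinguish such samples from uniform ones. Regev (2009) gave a quantum reduction from worst-case lattice problems to LWE. The best known algorithms take time $2^{\Omega(\ell)}$.

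**Theorem 4.** *Suppose some passive learner is efficient for all distributions on $[-1,1]^d\times\{\pm1\}$. Then LWE can be solved in time $2^{O(\ell^{2/3}\ln\ell)}$ with advantage $2^{-O(\ell^{2/3}\ln\ell)}$, in the same model of computation. This holds even if the learner knows $\pi$ and may output any predictor that can be evaluated in polynomial time.*

In the hard instance one attribute is always visible. The others form pairs, and one member of each pair is revealed, independently across pairs. By Theorem 2, an active learner with the same attribute budget solves this instance in polynomial time.

Our last result shows that Theorems 1 and 3(ii) are optimal up to the logarithm.

**Theorem 5.** *For every even $d$, every $m$ and every passive learner, there are $\pi$ and $\mathcal D$, with $x$ being $O(1)$-regular, for which the expected excess risk is $\Omega(\min\{1,d^2/m\})$.*

## 3 Proof Sketch of Theorems 3 and 4

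Let $\Sigma=\mathbb E[\tilde z\tilde z^\top]$. In Algorithm 2 we have $\psi(C_t)=0$ and $\mathbb E\psi(\Sigma)=\|\Delta(\Sigma)\|_F^2$. On average, then, every example points from $C_t$ toward $\Sigma$, whatever its pattern. We track $\ln\mu_t(\Sigma)$, which by log-concavity can rise by only about $d^2\ln(dBm)$ in total.

The penalty $h$ makes this potential rise whenever we predict badly. It is quadratic near zero, which pays for renormalizing the density. It is linear far from zero, so it does not outweigh the gain at $\Sigma$ when $C_t$ is exponentially wrong. The moment condition enters when we bound the bias caused by damping large examples.

The hardness proof exploits this bias. We mask the attributes so that the learner sees only $\pm y+\langle c,u\rangle$. Here $u\in\{0,1\}^N$ describes the pattern, and $c$ is a random vector supported on a secret set $J$. When $u_J=0$ the noise vanishes and a linear predictor does well.

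Over $\mathbb F_2$, a random linear form has the same law at every nonzero point. Over the reals, the quadratic $\mathbb E\langle c,u\rangle^2$ gives $J$ away. Multiplying $c$ by a random scale is not enough by itself, because a scale with polynomially many bits leaves an inverse-polynomial trace. We remove that trace by also matching many moments of $\ln|\langle c,u\rangle|$. The learner then sees only whether the noise is present, and we make this bit pseudorandom using LWE.

## 4 Discussion and Extensions

The distribution-free efficiency of least squares survives missing attributes if the learner chooses what to observe. Without that choice it survives under any moment condition of order above two, and fails in general if LWE is exponentially hard.

Several questions remain. Our hard instance uses exponentially large weights and pairs of mutually exclusive attributes. We do not know whether fully independent erasures are also hard. The exponents in Theorem 2 and the factor $K^3$ in Theorem 3 are unlikely to be optimal. Finally, our algorithms rely on the ellipsoid method and on log-concave sampling, and we have not run experiments. Practical versions would be valuable.

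## A Proofs

### A.1 Proof of Theorem 1

Here and in Section A.3, let

$$\Sigma=\mathbb E[zz^\top]+\mathrm{diag}(\lambda,\dots,\lambda,1)=\mathbb E[\tilde z\tilde z^\top],$$

which belongs to $\mathcal K$. We first show that a good relative estimate of $\Sigma_S$ gives a good predictor.

**Lemma 1.** *Let $C\in\mathcal K$ and $r=\|C_S^{-1/2}\Sigma_SC_S^{-1/2}-I\|_F$. Then*

$$L(f_C;S)\le \mathrm{OPT}(S)+\lambda B^2+16\min\{1,r^2\}.$$

*Proof.* The loss is at most $4$, so assume $r\le1/2$. We have $a(w)^\top\Sigma a(w)=L(w)+\lambda\|w\|^2+1$. Its minimum $V$ over $w$ supported on $S$ satisfies $V\le2$ and $V\le\mathrm{OPT}(S)+\lambda B^2+1$.

Let $e$ be the basis vector of the label. Put $W=C_S^{-1/2}$, $\Gamma=W\Sigma_SW$ and $\bar e=We/\|We\|$. Subject to $\langle a,e\rangle=1$, the form $C_S$ is minimized at $\hat a=W^2e/\|We\|^2$. Likewise $V=1/(e^\top\Sigma_S^{-1}e)$. Hence

$$\frac{\hat a^\top\Sigma_S\hat a}{V}=(\bar e^\top\Gamma\bar e)(\bar e^\top\Gamma^{-1}\bar e)\le\frac1{1-r^2}.$$

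The last step is Kantorovich's inequality for a matrix with spectrum in $[1-r,1+r]$. Thus $L(w(C,S))+1\le V+3r^2$. Clipping cannot increase the loss. ∎

Some point of the net is within $\lambda/m$ of $\Sigma$, and so has $r\le1/m$ for every $S$. The net has logarithmic size $O(d^2\ln(dBm))$. The squared loss on $[-1,1]$ is $\frac18$-exp-concave, so exponentially weighted averaging has regret at most $8$ times this logarithmic size (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Taking expectations and applying Lemma 1 proves the theorem.

### A.2 Proof of Theorem 2

**The trimmed matrix.** Let $R=16n/\epsilon$. For $X\in\mathcal K$ put $\omega_X(z)=1/(1+z^\top X^{-1}z/R)$. The map $X\mapsto\lambda I+\mathbb E[\omega_Xzz^\top]$ is continuous and sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $\Sigma^*$. Writing $\omega=\omega_{\Sigma^*}$, we have

$$\omega\,zz^\top\preceq R\,\Sigma^*,\qquad \mathbb E[1-\omega]=\frac{\mathbb E[\omega\, z^\top(\Sigma^*)^{-1}z]}R\le\frac nR .$$

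Split the clipped loss with weights $\omega$ and $1-\omega$. For all $C$ and $S$, with $\hat a=a(w(C,S))$, this gives

$$L(f_C;S)\le\hat a^\top\Sigma^*\hat a+\epsilon/4. \tag{1}$$

**The cuts are valid.** In a test, let $\Gamma$ be $\lambda I$ plus the empirical average of $z_Sz_S^\top$. Call the test *accurate* if

$$\hat L\le L(f_C;S)+\epsilon/4\qquad\text{and}\qquad\Sigma^*_S\preceq(1+\epsilon/8)\Gamma .$$

Hoeffding's inequality controls the first condition. For the second we use the matrix Chernoff bound (Tropp, 2012). It applies to $M$ i.i.d. positive semidefinite matrices of order at most $n$, with mean $I$ and norm at most $R'$. Their average dominates $(1-t)I$ except with probability $ne^{-Mt^2/(2R')}$.

Apply this to $(\Sigma^*_S)^{-1/2}(\lambda I+\omega z_Sz_S^\top)(\Sigma^*_S)^{-1/2}$ with $R'=R+1$, and use $\omega\le1$. For $M=O(n\epsilon^{-3}\ln(nTT'/\epsilon))$, all tests are accurate except with probability $\epsilon$.

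Suppose an accurate test fails. By (1) and $\hat V\le2$,

$$\hat a^\top\Sigma^*\hat a\ \ge\ \hat L-\epsilon/2\ >\ \hat V+\epsilon/2\ \ge\ \tilde a^\top\Sigma^*\tilde a+\epsilon/4 .$$

Let $H=\hat a\hat a^\top-\tilde a\tilde a^\top$. The definition of $\hat a$ gives $\langle H,C\rangle\le0$. Hence $\langle H,\Sigma^*-C\rangle>\epsilon/4$.

Both $\|\hat a\|^2$ and $\|\tilde a\|^2$ are at most $2n/\lambda$, by comparison with $w=0$. So for $\alpha=\epsilon\lambda/(32n^2)$, every cut keeps the body $\Sigma^*+\alpha(\mathcal K-\Sigma^*)$. This body contains a ball of radius $\alpha$. Each step shrinks the volume of the ellipsoid by a factor $e^{-\Omega(1/n^2)}$. If all tests are accurate, the algorithm therefore outputs some $f_C$ within $T=O(n^4\ln(n/\alpha))$ steps.

**The output is good.** Let $T'=\lceil\epsilon^{-1}\ln(T/\epsilon)\rceil$. If a matrix fails a test with probability above $\epsilon$, it survives $T'$ tests with probability at most $\epsilon/T$. So except with total probability $2\epsilon$, the output $C$ fails a fresh test with probability at most $\epsilon$. Taking expectations over such a test,

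$$\mathbb E_SL(f_C;S)=\mathbb E\hat L\le\mathbb E\hat V+5\epsilon\le\mathbb E_S\mathrm{OPT}(S)+6\epsilon .$$

The last step evaluates the empirical objective at the minimizer defining $\mathrm{OPT}(S)$. The exceptional event adds at most $8\epsilon$. The algorithm uses at most $TT'M$ examples, which proves the theorem.

### A.3 Proof of Theorem 3

We use two facts about log-concave densities.

- (Borell, 1974.) If $\mu$ is log-concave and $f$ is affine, then $\|f\|_{L^q(\mu)}\le O(q)\|f\|_{L^2(\mu)}$ for all $q\ge2$. Summing the exponential series gives $\mathbb E_\mu e^f\le1+\mathbb E_\mu f+O(\mathbb E_\mu f^2)$ whenever $\mathbb E_\mu f^2$ is below a universal constant.
- (Lovász and Vempala, 2007.) Let $F$ be concave and $\Lambda$-Lipschitz on a convex body lying between known concentric balls of radii $1$ and $R$. Given oracles for both, the density proportional to $e^F$ can be sampled to total variation error $\delta$ in time polynomial in the dimension, $\ln(R(2+\Lambda))$ and $1/\delta$.

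Since $h$ is convex and increasing, each $F_t$ is concave. Its Lipschitz constant has expectation $\mathrm{poly}(n,m,1/\lambda)$. This gives the running time.

Call round $t$ *good* if every affine $f$ with $f(C_t)=0$ satisfies

$$\tfrac12\|f\|_M\le\|f\|_{L^2(\mu_t)}\le2\|f\|_M\quad\text{and}\quad|\mathbb E_{\mu_t}f|\le\|f\|_M/m,$$

where $\|f\|_M^2=\frac1M\sum_if(X_i)^2$. Choose coordinates in which $\mu_t$ has mean zero and identity covariance. The round is good if the sample mean has norm at most $1/(4m)$ and the sample second-moment matrix is within $1/4$ of the identity. By the inequalities of Borell and Chebyshev, $M=O(n^4m^4)$ and a small enough sampling error make this fail with probability at most $m^{-2}$.

We next transfer the assumptions from $x$ to $\tilde z$.

**Lemma 2.** *If $x$ has $(p,L)$-moments with $p\le4$, then $\tilde z$ has $(p,O(L))$-moments. If $x$ is $K$-regular, then $\tilde z$ is $O(K)$-regular.*

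*Proof.* Let $w^*$ minimize $L(w)$ over $\mathbb R^d$, and put $e=y+\xi_0-\langle w^*,x\rangle$. Then $\tilde z$ is a linear image of $(x,\xi,e)$, and the three blocks are orthogonal in $L^2$. Also $\|e\|_2\ge1$ and $\|e\|_p\le2+L$. So each block has $(p,O(L))$-moments, and the triangle inequality gives the first claim.

Regularity implies $(4,(K+1)^{1/4})$-moments. A quadratic form $Q$ in $(x,\xi,e)$ is a sum of six block terms. By orthogonality, the trace in the definition of regularity splits into six corresponding nonnegative parts. Each term has variance at most $O(K)$ times its part. For the $xx$ term this is the assumption. For the $x\xi$ and $\xi\xi$ terms it follows from independence of the signs. For the three terms involving $e$ it follows from Cauchy–Schwarz and the fourth moments. ∎

From now on $K$ and $L$ are the constants for $\tilde z$. Let $c$ be a universal constant that is sufficiently small given $A$.

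- In case (i), take $b=c\epsilon/(nR)$, where $R=((2nL^2)^{p/2}/\epsilon)^{2/(p-2)}$.
- In case (ii), take $b=cK^{-3/2}$.

Fix a round, and condition on the past, on $X_1,\dots,X_M$ and on $S_t$. Let $G=\Delta(\Sigma)$ and $r=\|G\|_F$. Then $v$, $\eta$ and $r$ are fixed. Note that $\beta s\le\min\{b,\eta s\}$.

The vector $g=(I+G)^{-1/2}u$ is a linear image of $\tilde z$ with $\mathbb Egg^\top=I$, and

$$\psi(\Sigma)=U+P,\qquad U=g^\top Gg-\mathrm{tr}\,G,\qquad P=\|Gg\|^2 .$$

Here $\mathbb EU=0$, $P\ge0$ and $\mathbb EP=r^2$. The next lemma shows that damping preserves enough of this positive drift.

**Lemma 3.** *We have $\mathbb E[\beta\psi(\Sigma)]\ge\eta\,(h(r)/4-\mathrm{err})$. Here $\mathrm{err}=2\epsilon$ in case (i), and $\mathrm{err}=8K^2A^2b^2h(v)$ in case (ii).*

*Proof.* Let $\gamma=\eta s/b$ and $\omega=\beta/\eta=1/(1+\gamma)$. Let $\theta=\eta v/b=Abv/(1+v)$. Since $\mathbb EU=0$,

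$$\mathbb E[\omega\psi(\Sigma)]\ge\mathbb E[\omega P]-\mathbb E[\min\{1,\gamma\}|U|].\tag{2}$$

*Case (i).* Let $Y=\|g\|^2+n$. Then $\mathbb EY\le2n$ and $\|Y\|_{p/2}\le2nL^2$, so $\mathbb E[Y\mathbf 1_{Y>R}]\le\epsilon$. Moreover,

$$|U|\le rY,\qquad P\le r^2Y,\qquad s\le v\|uu^\top-I\|_F\le v(1+r)Y.\tag{3}$$

Let $\tau=2AbR$, so that $2n\tau\le\epsilon$. When $Y\le R$ we have $\gamma\le\tau\max\{1,r\}$. Hence (2) is at least

$$\frac{(1-\epsilon)r^2}{1+\tau\max\{1,r\}}-r\big(2n\min\{1,\tau\max\{1,r\}\}+\epsilon\big).$$

For $r\le1$ this is at least $r^2/4-2\epsilon$. For $r\ge1$ it is at least $(\frac{1-\epsilon}2-2\epsilon)\,r\min\{r,1/\tau\}\ge r/4$. Since $h(r)\le\min\{r,r^2\}$, the claim follows.

*Case (ii).* For symmetric $Q$, regularity gives $\mathbb E\langle uu^\top-I,Q\rangle^2\le(r^2+K(1+r)^2)\|Q\|_F^2$. Therefore

$$\mathbb Es^2\le2K(1+r)^2v^2,\tag{4}$$

and $\|\gamma\|_2\le\sqrt{2K}(1+r)\theta$. Regularity also gives $\|U\|_2\le\sqrt K\,r$ and $\|P\|_2\le\sqrt{2K}\,r^2$.

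By Cauchy–Schwarz, $(\mathbb EP)^2\le\mathbb E[\omega P]\,\mathbb E[(1+\gamma)P]$. Let $\tau=4K\theta$, so that $\tau\le1/(4\sqrt K)$. Two more applications of Cauchy–Schwarz show that (2) is at least

$$\frac{r^2}{1+\tau\max\{1,r\}}-r\min\{\sqrt K,\ \tau\max\{1,r\}\}.$$

For $r\le1$ this is at least $\frac34r^2-\tau r\ge r^2/4-\tau^2/2$, and $\tau^2/2\le8K^2A^2b^2h(v)$. For $r\ge1$ it is at least $(\frac12-\frac14)\,r\min\{r,1/\tau\}\ge r/4$. ∎

We now bound the cost of renormalizing, $Z_t=\mathbb E_{X\sim\mu_t}e^{\phi_t(X)}$.

**Lemma 4.** *There are universal constants $C_1,c_1>0$, not depending on $A$, such that in a good round*

$$\ln Z_t\le C_1\beta^2s^2-c_1\eta h(v)+1/m.$$

*Proof.* Let $\rho=\|\Delta(X)\|_F$. By Cauchy–Schwarz, $Z_t^2\le\mathbb E_{\mu_t}e^{2\beta\psi}\cdot\mathbb E_{\mu_t}e^{-\eta h(\rho)/4}$.

The affine function $2\beta\psi$ vanishes at $C_t$. Its $L^2(\mu_t)$ norm is at most $4\beta s\le4b$, and its mean is at most $2b/m$. So the first factor is at most $1+2b/m+O(\beta^2s^2)$.

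The function $\rho^2$ is a sum of squares of affine functions that vanish at $C_t$. Thus $\mathbb E_{\mu_t}\rho^2\ge v^2/4$. The inequalities of Minkowski and Borell give $\mathbb E_{\mu_t}\rho^4=O((\mathbb E_{\mu_t}\rho^2)^2)$. By the Paley–Zygmund inequality, $\rho\ge v/4$ with probability $\Omega(1)$. Since $h(v/4)\ge h(v)/16$ and $\eta h(v)\le Ab^2\le1$, the second factor is at most $1-\Omega(\eta h(v))$. ∎

Set $A=16C_1/c_1$. The two lemmas combine as follows.

**Lemma 5.** *In a good round, with $\epsilon$ read as $0$ in case (ii),*

$$\mathbb E[\phi_t(\Sigma)-\ln Z_t]\ge\Omega(b^2)\min\{1,r^2\}-3Ab^2\epsilon-1/m.$$

*Proof.* We claim that

$$C_1\mathbb E[\beta^2s^2]\le\eta\Big(\frac{c_1}4h(v)+\frac1{16}h(r)+\epsilon\Big).$$

If $v\ge1$, this follows from $\beta s\le b$ and $\eta h(v)\ge Ab^2/4$. If $v\le1$, there are three possibilities.

- In case (i), (3) gives $\mathbb E[\beta^2s^2]\le b\eta\,\mathbb Es\le4nb\,\eta(1+h(r))$.
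- In case (ii) with $r\le1$, (4) gives $\mathbb E[\beta^2s^2]\le8K\eta^2v^2=8KAb^2\,\eta h(v)$.
- In case (ii) with $r\ge1$, (4) gives $\mathbb E[\beta^2s^2]\le b\eta\,\mathbb Es\le6\sqrt K\,b\,\eta h(r)$.

Each bound suffices when $c$ is small. For small $c$ we also have $\mathrm{err}\le c_1h(v)/4$ in case (ii). Lemmas 3 and 4 now yield

$$\mathbb E[\phi_t(\Sigma)-\ln Z_t]\ge\eta\Big(\frac{h(r)}{16}+\frac{c_1h(v)}2-3\epsilon\Big)-\frac1m .$$

If $v\ge1$ then $\eta h(v)\ge Ab^2/4$. If $v\le1$ then $\eta h(r)\ge Ab^2\min\{1,r^2\}/4$. In both cases $\eta\le Ab^2$. ∎

**Concluding the proof.** Let $T$ be the first round that is not good, or $m+1$ if there is none. Then

$$\sum_{t<T}\big(\phi_t(\Sigma)-\ln Z_t\big)=F_T(\Sigma)-\ln\mathbb E_{X\sim\mu_1}e^{F_T(X)} .\tag{5}$$

Let $\Phi=2\sum_{t\le m}\max_{\mathcal K}|\phi_t|$. We have $\|\Delta(X)\|_F\le2n^{3/2}/\lambda$ and $\mathbb E\|u\|^2\le2n/\lambda$. Hence $\mathbb E\Phi=O(mn^3/\lambda^2)$.

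Let $\alpha=\lambda^2/(mn^3)$. By concavity, $F_T\ge F_T(\Sigma)-\alpha\Phi$ on the body $\Sigma+\alpha(\mathcal K-\Sigma)$. This body has $\mu_1$-measure at least $\alpha^{n^2}$. So (5) is at most $n^2\ln(1/\alpha)+\alpha\Phi$, and its expectation is $O(d^2\ln(dBm))$.

The event $t<T$ is determined before the $t$-th example is drawn, so Lemma 5 applies to each term of (5). Also $\Pr[T\le m]\le1/m$. Writing $r_t$ for the value of $r$ in round $t$, we obtain

$$\sum_{t=1}^m\mathbb E\min\{1,r_t^2\}=O\big(\epsilon m+b^{-2}d^2\ln(dBm)\big).$$

Lemma 1 completes the proof of both parts.

### A.4 Proof of Theorem 4

We first derive from LWE a pseudorandom bit that vanishes on a secret subcube. We then encode this bit as heavy-tailed linear noise, and hide the noise in the attributes.

Let $\ell$ be large, and set

$$j=\lceil\ell^{1/3}\rceil,\qquad N=j^{12j^2},\qquad\theta=j^{-3j}.$$

Then $\ln N=O(\ell^{2/3}\ln\ell)$, $\binom Nj\ge N^4q^\ell$ and $\theta^j\ge18/N$. A quantity is *negligible* if it is $N^{-\Omega(j)}$. Two laws are *close* if their total variation distance is negligible.

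**Sparse sums are pseudorandom.** Let $\mathbb T=\mathbb R/\mathbb Z$. Choose once a uniform set $J\subseteq[N]$ of size $j$. A *planted* sample consists of uniform $a_1,\dots,a_N\in\mathbb T$ and $a_0=\sum_{i\in J}a_i+e$, where $e\sim\mathcal N(0,(j+1)^2\ell^{-4})$. A *null* sample is uniform on $\mathbb T^{N+1}$.

**Lemma 6.** *Suppose planted and null samples can be distinguished in time $\mathrm{poly}(N)$ with advantage $1/(5N)$. Then LWE can be solved in time $\mathrm{poly}(N)$ with advantage $\Omega(N^{-2})$.*

*Proof.* Consider samples $a_i=\langle r,s_i\rangle/q+e_i$ for $0\le i\le N$. Each sample has a fresh uniform $r$ and independent errors $e_i\sim\mathcal N(0,(j+1)\ell^{-4})$. The secrets $s_1,\dots,s_N$ are independent and uniform. In experiment $H_1$ we set $s_0=\sum_{i\in J}s_i$. In experiment $H_2$, $s_0$ is also independent and uniform.

The maps $J\mapsto\sum_{i\in J}s_i$ form a universal hash family. By the leftover hash lemma (Håstad et al., 1999), the distance between $H_1$ and $H_2$ is at most $\frac12\big(q^\ell/\binom Nj\big)^{1/2}\le N^{-2}$.

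Distinguishing $H_2$ from null samples solves LWE with $N+1$ secrets, after adding extra noise.

In $H_1$, put $e=e_0-\sum_{i\in J}e_i$. This has the same law as the planted error. Given $e$, the vector $(e_1,\dots,e_N)$ has covariance

$$\ell^{-4}\big((j+1)I-\mathbf 1_J\mathbf 1_J^\top\big)\succeq\ell^{-4}I.$$

So we may write it as $e'+e''$, where $e'\sim\mathcal N(0,\ell^{-4}I)$ is independent of $(e'',e)$.

Now take samples $(a'_1,\dots,a'_N)$ of LWE with $N$ secrets, and choose $J$. For each sample draw $(e'',e)$, and set $a_i=a_i'+e_i''$ and $a_0=\sum_{i\in J}a_i+e$. LWE inputs produce $H_1$, and uniform inputs produce planted samples.

One of these two computational steps has advantage $\Omega(1/N)$. Replacing the secrets' coordinates by uniform ones, one at a time, loses a further factor $N+1$. ∎

From a sample we extract $u\in\{0,1\}^N$ and a bit $\chi$. Set $u_i=0$ exactly when $a_i$ is within $\theta/2$ of $0$. Set $\chi=1$ exactly when $a_0\in(\frac14,\frac34)$. In the null case, $\chi$ is a fair coin independent of $u$.

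In the planted case we may condition on $|e|\le1/8$, whose complement has negligible probability. Then $\Pr[\chi=1\mid u]=p(u_J)$, where

$$p(0)=0\qquad\text{and}\qquad|p(v)-\tfrac12|\le\theta\quad\text{for }v\in\{0,1\}^j\setminus\{0\}.\tag{6}$$

Indeed, if $u_J=0$ then $a_0$ is within $j\theta/2+1/8<1/4$ of $0$. Otherwise some summand of $a_0$ is within total variation $\theta$ of uniform, and is independent of the rest.

**A real linear form that reveals one bit.** The following lemma is the main step.

**Lemma 7.** *There is a law $\nu$ on $\mathbb R$, samplable in time $\mathrm{poly}(N)$ and close to its shifts by $\pm1$, with the following property. For every $p$ satisfying (6) there is a random $c\in\mathbb R^j$ with $\|c\|_\infty\le e^{2N^4}$ such that, for every $u\in\{0,1\}^j$, the law of $\langle c,u\rangle$ is close to $(1-p(u))\delta_0+p(u)\nu$.*

*Proof.* The claim at $u=0$ holds for any $c$. Below, $u$ and $v$ range over the $M=2^j-1$ nonzero points of $\{0,1\}^j$.

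For each $v$ choose an index $i(v)$ with $v_{i(v)}=1$, and define the linear form

$$g_v(u)=\sum_{i=1}^j3^i\,(u_i-v_iu_{i(v)}).$$

The digits lie in $\{-1,0,1\}$, so $g_v(u)=0$ exactly when $u=v$. Otherwise $1\le|g_v(u)|\le3^{j+1}$. Call $N^{-1}\ln|t|$ the *height* of a number $t\ne0$. For $v\ne u$, the height $\gamma_{v,u}$ of $g_v(u)$ lies in $[0,\theta]$.

Let $\kappa=1/(2M-1)$. We draw a random linear form $c_0$ as follows. Select each $v$ with probability $\kappa$, and with the remaining probability let $c_0=0$. If $v$ is selected, let

$$c_0(u)=g_v(u)+t\,u_{i(v)},\qquad t\in\{0,e^{-N},e^{-2N},\dots,e^{-jN}\}.$$

Let $w_{v,l}$ be the probability of selecting both $v$ and $t=e^{-lN}$. Any values $w_{v,l}\in[0,\kappa/j]$ are admissible, with the remaining mass placed on $t=0$.

Up to shifts of size $O(e^{-N})$, the height of $c_0(u)$ on the event $c_0(u)\ne0$ has the sub-probability law

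$$\sigma_u=\kappa\sum_{v\ne u}\delta_{\gamma_{v,u}}+\sum_{l=1}^jw_{u,l}\,\delta_{-l}.$$

We compare it with $p(u)\nu_0$, where $\nu_0$ is the fixed probability measure

$$\nu_0=2\kappa(M-1)\,\delta_0+\frac\kappa j\sum_{l=1}^j\delta_{-l}.$$

Let $P_l(x)=\prod_{i\ne l}\frac{x+i}{i-l}$ be the Lagrange polynomials for the nodes $-1,\dots,-j$. Set

$$w_{u,l}=\frac{\kappa\,p(u)}j+\kappa\sum_{v\ne u}\big(2p(u)P_l(0)-P_l(\gamma_{v,u})\big).$$

On $[0,1]$, both $|P_l|$ and $|P_l'|$ are at most $(j+2)!$. The sum therefore has absolute value at most $2^j\cdot3\theta\,(j+2)!\le1/(4j)$. So these values are admissible.

By construction, $\sigma_u$ and $p(u)\nu_0$ give the same integral to each $P_l$. They therefore agree on all polynomials of degree below $j$. In particular, $\Pr[c_0(u)\ne0]=p(u)$.

Now let $\Lambda=\pm\exp(N^4+N^2G)$, with a uniform sign and a standard Gaussian $G$, independent of everything else. Let $c$ be the coefficient vector of $\Lambda c_0$. Let $\nu$ be the law of $\Lambda e^{N\gamma}$ with $\gamma\sim\nu_0$.

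Multiplication by $\Lambda$ makes the sign uniform, shifts the height by $N^3$, and convolves it with the density $\varphi$ of $\mathcal N(0,N^2)$. The Hermite formula gives $\|\varphi^{(j)}\|_1\le\sqrt{j!}\,N^{-j}$. So for $|\gamma|\le j$, Taylor's theorem approximates $\varphi(\cdot-\gamma)$ by a polynomial in $\gamma$ of degree below $j$, with $L^1$ error at most $(j/N)^j$. The polynomial part cancels, and

$$\|(\sigma_u-p(u)\nu_0)*\varphi\|_1\le2(j/N)^j .$$

The ignored shifts add $O(e^{-N})$. Replacing $c$ by $0$ when $|G|>N$ is also a negligible change, and gives the bound on $\|c\|_\infty$.

Finally, $\nu$ is a mixture of lognormal laws and their reflections. Each has a unimodal density bounded by $\exp(-N^4/2+jN)$. A unit shift changes such a law by at most this bound in total variation. ∎

**The distribution.** Let $d=2N+1$ and $H=e^{3N^4}$. We define $\mathcal D_J$ as follows.

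1. Draw a uniform label $y\in\{\pm1\}$ and an independent sign $\zeta$ with $\Pr[\zeta=1]=2/3$.
2. If $\zeta=1$, draw $c_J$ from Lemma 7 and extend it by zeros to $c\in\mathbb R^N$. If $\zeta=-1$, let $c=0$.
3. Draw independent masks $\rho_1,\dots,\rho_N$ uniformly from $[-H,H]$, and set

$$x_{i,0}=\rho_i,\qquad x_{i,1}=\rho_i+c_i,\qquad x_0=\zeta y-\sum_i\rho_i .$$

The learner receives all attributes divided by $2NH$, which puts them in $[-1,1]$. We suppress this factor below.

A pattern reveals $x_0$ and $x_{i,u_i}$ for each $i$, where the bits $u_i$ are independent with $\Pr[u_i=0]=\theta$. This $\pi$ does not depend on $J$.

The visible attributes sum to $\zeta y+\langle c,u\rangle$. If $u_J=0$, one third of this sum has risk $8/9$. On every other pattern the zero predictor has risk $1$. Taking $B=e^{4N^4}$, we get

$$\mathbb E_S\,\mathrm{OPT}(S)\le1-\theta^j/9\le1-2/N.\tag{7}$$

**Simulating the examples.** Given $(u,\chi)$, draw $y$ and $\zeta$ as above. If $\zeta=1$ and $\chi=1$, draw $o\sim\nu$. Otherwise let $o=\zeta y$. Draw the attributes $x_{i,u_i}$ independently and uniformly from $[-H,H]$, and let $x_0=o-\sum_ix_{i,u_i}$. This procedure does not use $J$.

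In the planted case, the result is close to a passive example from $(\pi,\mathcal D_J)$. To see this, condition on $(c,\zeta,y,u)$ in a true example. The vector $(x_{i,u_i})_i$ is within $N\|c\|_\infty/H$ of uniform, which is negligible. After replacing it by a uniform vector, only the sum of the visible attributes remains to be compared. By Lemma 7, given $(u,y)$, the law of $\zeta y+\langle c,u\rangle$ is close to the law of $o$.

In the null case, the law of $o$ given $(u,y)$ is $\frac13(\nu+\delta_1+\delta_{-1})$. So $y$ is independent of the pattern and the visible attributes. Every predictor then has risk at least $1$.

**Concluding the proof.** Run the assumed learner on simulated examples with $\epsilon=1/N$. Its time bound is $\mathrm{poly}(N)$, because $\ln B=4N^4$. If it exceeds $N^2$ times this bound, stop it and use the zero predictor. Evaluate its clipped prediction $\hat y$ on one more simulated example, and accept with probability $(\hat y-y)^2/4$.

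In the null case we accept with probability at least $1/4$. In the planted case, (7) shows that the learner's expected risk on true examples is at most $1-1/N$. Stopping costs at most $N^{-2}$, and the simulation error over $\mathrm{poly}(N)$ examples is negligible. So we accept with probability at most $1/4-1/(5N)$. Lemma 6 completes the proof.

### A.5 Proof of Theorem 5

Let $d=2p$, and let $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. This density has finite Fisher information.

Draw $g$ uniformly from $\{\pm1\}^p$ and, independently, $\tau\sim\varphi$. Draw $y\in\{\pm1\}$ with conditional mean $\tau/2$. The attributes are $g$ and

$$x_i=\tfrac12(\tau+\langle a_i,g\rangle),\qquad i=1,\dots,p,$$

where the unknown vectors $a_i$ have norm at most $1$. The attributes are a linear image of $(g,\tau)$, so they are $O(1)$-regular.

A pattern reveals $g$ and one uniformly chosen $x_i$. The conditional mean of $y$ is then $x_i-\langle a_i,g\rangle/2$, a linear predictor of norm at most $2$. The excess risk of $f$ therefore equals $\frac14\mathbb E(\hat\theta-\langle a_i,g\rangle)^2$, where $\hat\theta=2(x_i-f)$.

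We bound this by the van Trees argument (Gill and Levit, 1995). Draw the entries of all the $a_i$ independently from the density $\sqrt p\,\varphi(\sqrt p\,t)$. Fix the index $i$ and the vector $g$ of the test example. Consider the joint density of the parameters, the training data and the test attribute $x_i$. Let $\mathcal S$ be the derivative of its logarithm as $a_i$ moves in the direction $g$. Integration by parts gives

$$\mathbb E[(\hat\theta-\langle a_i,g\rangle)\,\mathcal S]=\|g\|^2=p.$$

The score $\mathcal S$ is a sum of uncorrelated terms. The prior and the test attribute each contribute $O(p^2)$ to $\mathbb E\mathcal S^2$. A training example with sign vector $g'$ reveals index $i$ with probability $1/p$, and $\mathbb E\langle g',g\rangle^2=p$, so it contributes $O(1)$. By Cauchy–Schwarz,

$$\mathbb E(\hat\theta-\langle a_i,g\rangle)^2\ge\frac{p^2}{O(p^2+m)} .$$

This holds on average over the parameters, and hence for some choice of them. ∎
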